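# Up to a Line, Every Separable Closed Convex Cone Occurs in the Derivative of a Globally Polyhedric Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a polyhedricity assumption, the derivative of a positively homogeneous variational inequality is a complementarity problem. We ask which cones, and more generally which local behaviours, remain possible when polyhedricity is required at every point. We work in a separable Hilbert space, with a Lipschitz continuous and strongly monotone operator, at a nonzero solution $u_0$. We prove that a solution map can be matched by those of globally polyhedric problems, with an error vanishing at any prescribed rate, if and only if three density conditions hold. As a consequence, the cones that occur are exactly the closed convex cones containing the line $\mathbb Ru_0$. The proof also shows that globally polyhedric convex bodies are Hausdorff dense among bounded closed convex sets. As an illustration, we obtain a globally polyhedric problem in $\mathbb R^4$ with polynomial data whose solution has no second-order expansion.

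**Keywords:** Variational inequalities, complementarity problems, polyhedricity, critical cone, approximation of convex sets.

**2020 Mathematics Subject Classification:** 49J40, 49J52, 90C33, 52A07.

## 1. Introduction

Throughout, $\mathcal H$ is a separable real Hilbert space, of finite or infinite dimension, with closed unit ball $\mathrm B$. The operator $A:\mathcal H\to\mathcal H$ is $\alpha$-strongly monotone and $\beta$-Lipschitz continuous. For a nonempty closed convex set $C$, we write $\sigma_C$ for its support function and $\mathrm R_C(x)$, $\mathrm T_C(x)$, $\mathrm N_C(x)$ for its radial, tangent and normal cones (see Section 2.1). A *gauge* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes at $0$ and nowhere else.

### 1.1. Positively homogeneous variational inequalities and their derivatives

The proper closed convex positively homogeneous functions are exactly the functions $\sigma_C$. For $f\in\mathcal H$, let $S_C(f)$ be the unique solution $u$ to

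$$\text{(VI)}\qquad \langle A(u)-f,v-u\rangle+\sigma_C(v)-\sigma_C(u)\ge0,\quad\forall v\in\mathcal H .$$

Equivalently, $x:=f-A(u)$ belongs to $C$ and $u\in \mathrm N_C(x)$.

Fix $f_0$, and put $u_0:=S_C(f_0)$ and $x_0:=f_0-A(u_0)$. The *critical cone* and its polar are

$$K:=\mathrm T_C(x_0)\cap u_0^\perp,\qquad K^\circ=\mathrm T_{\mathrm N_C(x_0)}(u_0).$$

The set $C$ is *polyhedric* at $x_0$ for $u_0$ if $\mathrm R_C(x_0)\cap K$ is dense in $K$. It is *globally polyhedric* if this holds at every point and for every normal vector.

Adly and Bourdin [1, Theorem 1.1] proved the following result. Assume that $C$ is polyhedric at $x_0$ for $u_0$, that $A$ is semi-differentiable at $u_0$, and that $t\mapsto f_t$ is differentiable at $t=0$. Then $u_t:=S_C(f_t)$ is differentiable at $t=0$, and its derivative solves the complementarity problem

$$(\mathrm{CP}_0')\qquad K^\circ\ni u_0'\ \perp\ D_sA(u_0)(u_0')-f_0'\in -K .$$

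This builds on the work of Haraux [8] and Mignot [11] on projections, and of Christof and Wachsmuth [4] on linear operators.

### 1.2. Globally polyhedric sets in the literature

**Known examples.** Polyhedricity is usually verified through a global property of the set. The standard examples are polyhedral sets, sets with bounds in suitable vector lattices, and intersections of the latter with finitely many halfspaces [11, 13]. Wachsmuth also constructed a globally polyhedric subset of $\mathbb R^3$ that is not polyhedral, as the convex hull of two convergent sequences and their limit [13, Example 4.24], [14, Section 5.2].

**The question.** Problem $(\mathrm{CP}'_0)$ is itself a positively homogeneous variational inequality, so one may try to differentiate again. However, [1, Counterexample 2.9] exhibits a cone whose complementarity problem is not differentiable. Can such a cone appear in the derivative of a globally polyhedric problem? Can a round cone, such as the second-order cone, appear? More generally, *what does global polyhedricity impose on the solution map near a given datum?* We are not aware of earlier work on this question.

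### 1.3. Main result, other contributions and structure of the paper

Consider the following conditions at $(x_0,u_0)$, where $L:=K\cap(-K)$.

- **(P1)** $\mathrm R_C(x_0)\cap K$ is dense in $K$.
- **(P2)** $\mathrm R_C(x_0)\cap L$ is dense in $L$.
- **(P3)** $(\mathrm N_C(x_0)+\mathbb Ru_0)\cap K^\perp$ is dense in $K^\perp$.

Condition (P1) is polyhedricity at $x_0$ for $u_0$. The other two are automatic when $K$ contains no line and spans a dense subspace of $u_0^\perp$.

**Theorem 1.1.** *Let $C$ be a nonempty closed convex subset of the separable Hilbert space $\mathcal H$, and assume that $u_0=S_C(f_0)\neq0$. The following are equivalent.*

*(a) For every gauge $\omega$ and every $R>0$, there is a globally polyhedric set $\tilde C$ such that*
$$\|S_{\tilde C}(f)-S_C(f)\|\le\omega(\|f-f_0\|)\qquad\text{whenever }\|f-f_0\|\le R .$$

*(b) Conditions (P1), (P2) and (P3) hold.*

*In that case $\tilde C$ can be chosen bounded, with nonempty interior, and with $\mathrm T_{\tilde C}(x_0)\cap u_0^\perp=K$.*

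The cone $K^\circ$ in $(\mathrm{CP}_0')$ always contains the line $\mathbb Ru_0$. At a nonzero solution, this is the only restriction.

**Corollary 1.2.** *Let $C$ be any nonempty closed convex subset of $\mathcal H$, and assume that $u_0=S_C(f_0)\ne0$. Let $\mathcal K$ be any closed convex cone containing $\mathbb Ru_0$, and let $\varepsilon,R>0$. Then there is a bounded globally polyhedric set $\tilde C$ such that*
$$S_{\tilde C}(f_0)=u_0,\qquad \mathrm T_{\mathrm N_{\tilde C}(x_0)}(u_0)=\mathcal K,\qquad \sup_{\|f-f_0\|\le R}\|S_{\tilde C}(f)-S_C(f)\|\le\varepsilon .$$

**Contributions with respect to the existing literature.**

(i) Wachsmuth's example separates global polyhedricity from polyhedrality. Theorem 1.1 determines the extent of the gap at a nonzero solution, to all orders. Its estimate is uniform in $f$, also in infinite dimension.

(ii) Every bounded closed convex subset of $\mathcal H$ is a Hausdorff limit of globally polyhedric convex bodies (Lemma 2.2). Polyhedral approximation of convex bodies is available in separable polyhedral Banach spaces [6], but an infinite-dimensional Hilbert space has no equivalent polyhedral norm [10]. Our construction combines two known devices. The first is the iteration of planar polygonal norms, used in finite dimension by Ben-Tal and Nemirovski [2]. The second is the addition of a small tail seminorm to make a supremum locally finite, used for smooth approximation by Deville, Fonf and Hájek [5] and by Hájek and Talponen [7].

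(iii) The counterexample of [1] reappears at second order in a globally polyhedric problem (Counterexample 2.6). In finite dimension, global polyhedricity passes to all critical cones only for boundedly polyhedral sets (Proposition 2.8).

**Structure of the paper.** Section 2.1 contains preliminaries. Section 2.2 derives Theorem 1.1 and Corollary 1.2 from three lemmas, and Section 2.3 gives examples and counterexamples. Section 3 concludes, and the lemmas are proved in Appendices A, B and C.

## 2. Proof of Theorem 1.1 and illustrative examples

### 2.1. Reminders and preliminary estimates

The polar cone of a set $S$ is $S^\circ:=\{z\mid\langle z,\cdot\rangle\le0\text{ on }S\}$. For $x\in C$, we set
$$\mathrm R_C(x):=\mathbb R_+(C-x),\qquad \mathrm T_C(x):=\overline{\mathrm R_C(x)},\qquad \mathrm N_C(x):=\mathrm T_C(x)^\circ .$$
These cones depend only on the part of $C$ near $x$, and hence so does polyhedricity at $x$.

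For $z\in\mathrm N_C(x)$, let $C_z:=\{y\in C\mid\langle z,y-x\rangle=0\}$ be the face exposed by $z$. We have $\mathrm R_C(x)\cap z^\perp=\mathrm R_{C_z}(x)$ and $(\mathrm T_C(x)\cap z^\perp)^\circ=\overline{\mathrm N_C(x)+\mathbb Rz}$. By polarity,

$$C\text{ is polyhedric at }x\text{ for }z\iff \mathrm N_{C_z}(x)\subset\overline{\mathrm N_C(x)+\mathbb Rz}. \tag{1}$$

The theorem of Haraux and Mignot [8, 11] states that, in this case, the directional derivative of $\mathrm{proj}_C$ at $x+z$ is the projection onto $\mathrm T_C(x)\cap z^\perp$.

Let $F$ be a nonempty bounded closed convex set, with a dense sequence $(a_i)_{i\ge1}$, and put $a:=\sum 2^{-i}a_i\in F$. Any continuous linear form that attains its maximum over $F$ at $a$ is constant on $F$. We call a point with this property *quasi-interior* (see [3]).

The map $S_C$ is $\alpha^{-1}$-Lipschitz. Thus $u=S_C(f)$ and $x=f-A(u)$ satisfy

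$$\|u-u_0\|\le\alpha^{-1}\|f-f_0\|,\qquad\|x-x_0\|\le(1+\beta/\alpha)\|f-f_0\|. \tag{2}$$

If $\tilde u=S_{\tilde C}(f)$ and $\tilde x=f-A(\tilde u)$ for a second set $\tilde C$, then

$$\alpha\|u-\tilde u\|^2\le\langle\tilde x-x,u\rangle+\langle x-\tilde x,\tilde u\rangle\le\sigma_{\tilde C}(u)-\sigma_C(u)+\|\tilde u\|\operatorname{dist}(x,\tilde C). \tag{3}$$

**Remark 2.1.** Translating $C$ and $f$ together, we may assume that $x_0=0$. Given $R$, we may also assume that $C$ is bounded. Indeed, by (2), intersecting $C$ with a large ball changes neither $S_C$ on $f_0+R\mathrm B$ nor the cones at $x_0$. Finally, (P1)–(P3) are unchanged when $u_0$ is multiplied by a positive number. □

### 2.2. Proof of Theorem 1.1

The first lemma provides a large class of globally polyhedric sets. It is stated for any countable family of vectors, so that halfspaces chosen beforehand can be included.

**Lemma 2.2.** *Let $(p_k)$ be a sequence in $\mathcal H$. There is a class of closed convex sets, called elementary, with the following properties.*

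*(i) It contains every halfspace $\{\langle p_k,\cdot\rangle\le c\}$ and is stable under finite intersections. Its nonempty members are globally polyhedric.*

*(ii) For every nonempty bounded closed convex set $C$ and every $\varepsilon>0$, there is a closed convex set $D$ with $C+\varepsilon\mathrm B\subset D\subset C+2\varepsilon\mathrm B$ that coincides with an elementary set near each of its points. In particular, $D$ is globally polyhedric.*

The second lemma builds a face with a prescribed tangent cone.

**Lemma 2.3.** *Let $C$ be a bounded closed convex set containing $0$, and let $e\in\mathrm N_C(0)$ be a unit vector. Assume (P1)–(P3) at $(0,e)$, with critical cone $K$, and let $\eta$ be a gauge. Then there are a compact convex set $G$ with $0\in G\subset C\cap e^\perp$, and vectors $p_k$ with $p_0=e$ and $\|p_k-e\|\le2^{-k}$, such that*
$$P:=\{x\mid\langle p_k,x\rangle\le\sigma_G(p_k),\ \forall k\ge0\}$$
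*has the following properties.*

*(i) $P\cap e^\perp=G$ and $\mathrm T_G(0)=K$.*

*(ii) For $x\in G$, we have $\mathrm T_P(x)\cap e^\perp=\mathrm T_G(x)$, and every $h\in\mathrm T_P(x)$ with $\langle e,h\rangle<0$ belongs to $\mathrm R_P(x)$.*

*(iii) For $x\in G$, the set $G$ is polyhedric at $x$ for every $z\in\mathrm N_P(x)$.*

*(iv) $x-\eta(\|x\|)e\in P$ for all $x\in C$.*

**Lemma 2.4.** *A globally polyhedric set satisfies (P1)–(P3) at every point and for every normal vector.*

**Proof of (b) ⇒ (a).** By Remark 2.1, assume that $x_0=0$ and that $C$ is bounded. Put $e:=u_0/\|u_0\|$, and let $\eta$ be a gauge, to be fixed in Step 4.

*Step 1: construction.* Choose $\rho$ with $C+2\mathrm B\subset\rho\mathrm B$, and put $\varepsilon_m:=\frac12\min\{1,\eta(2^{-m-1})\}$ for $m\ge0$. Let $G$, $(p_k)$ and $P$ be given by Lemma 2.3 for the gauge $\min\{\eta,\varepsilon_0\}$. For $m\ge1$, define
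$$\Lambda_m:=\{x\mid\langle e,x\rangle+2^{-m}\|x\|\le0\},\qquad C_m:=\overline{C+\Lambda_m}\cap\rho\mathrm B,$$
and put $C_0:=C$. The cones $\Lambda_m$ increase with $m$ and contain $-e$. Moreover,

$$\|u-e\|\le2^{-m}\ \Longrightarrow\ \langle u,\cdot\rangle\le0\text{ on }\Lambda_m. \tag{4}$$

Lemma 2.2, applied with the sequence $(p_k)$, gives locally elementary sets $D_m$ with $C_m+\varepsilon_m\mathrm B\subset D_m\subset C_m+2\varepsilon_m\mathrm B$. We set
$$\tilde C:=P\cap\bigcap_{m\ge0}D_m .$$
This closed convex set lies in $C+\mathrm B$ and contains $G$. By (4), it also contains $\Lambda_1\cap\varepsilon_0\mathrm B$, so it has nonempty interior. Since $\tilde C\subset P$, we have $e\in\mathrm N_{\tilde C}(0)$, and thus $S_{\tilde C}(f_0)=u_0$.

*Step 2: polyhedricity at $x\in\tilde C\setminus G$.* Here $\langle e,x\rangle<0$ by Lemma 2.3(i). Some neighbourhood of $x$ therefore lies in $\Lambda_m\cap\rho\mathrm B$ for all large $m$. For these $m$, the neighbourhood lies in $D_m$, and it satisfies the $m$th inequality defining $P$, by (4) and $\sigma_G\ge0$. Hence $\tilde C$ coincides near $x$ with a finite intersection of elementary sets, and Lemma 2.2(i) applies.

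*Step 3: polyhedricity at $x\in G$.* Let $h\in\mathrm T_P(x)$ with $\langle e,h\rangle<0$. For all large $m$ we have $h\in\Lambda_m$, so $x+th\in C_m$ whenever $0\le t\|h\|\le1$. The finitely many remaining sets $D_m$ contain $x$ in their interior. With Lemma 2.3(ii), this gives $h\in\mathrm R_{\tilde C}(x)$.

Such vectors $h$ are dense in $\mathrm T_P(x)$, because $-e\in\mathrm T_P(x)$. Hence $\mathrm T_{\tilde C}(x)=\mathrm T_P(x)$ and $\mathrm N_{\tilde C}(x)=\mathrm N_P(x)$.

Now let $z\in\mathrm N_P(x)$ and $h\in\mathrm T_P(x)\cap z^\perp$. If $\langle e,h\rangle<0$, then $h\in\mathrm R_{\tilde C}(x)$. Otherwise, Lemma 2.3(ii) and (iii) give
$$h\in\mathrm T_G(x)\cap z^\perp=\overline{\mathrm R_G(x)\cap z^\perp}\subset\overline{\mathrm R_{\tilde C}(x)\cap z^\perp}.$$
Thus $\tilde C$ is globally polyhedric. At $x=0$ we also obtain $\mathrm T_{\tilde C}(0)\cap e^\perp=\mathrm T_G(0)=K$.

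*Step 4: the estimate.* Let $x\in C$ and $s:=\min\{\eta(\|x\|),\varepsilon_0\}$. The point $x-se$ belongs to $P$ by Lemma 2.3(iv), to $D_0$ because $s\le\varepsilon_0$, and to $C_m$ for every $m\ge1$. Therefore

$$\operatorname{dist}(x,\tilde C)\le\eta(\|x\|),\qquad\forall x\in C. \tag{5}$$

Given $u\ne e$, let $m\ge0$ be the smallest integer with $\|u-e\|>2^{-m-1}$. Then $\sigma_{C_m}(u)\le\sigma_C(u)$, trivially if $m=0$ and by (4) otherwise. Since $\tilde C\subset C_m+2\varepsilon_m\mathrm B$, we get

$$\sigma_{\tilde C}(u)\le\sigma_C(u)+\|u\|\,\eta(\|u-e\|). \tag{6}$$

This also holds for $u=e$.

Put $M:=\|u_0\|+R/\alpha$ and $c:=\max\{1+\beta/\alpha,\ 1/(\alpha\|u_0\|)\}$. We combine (2), (3) and (5) with (6) applied to $S_C(f)/\|u_0\|$. For $\|f-f_0\|\le R$, this yields
$$\alpha\|S_{\tilde C}(f)-S_C(f)\|^2\le2M\,\eta(c\|f-f_0\|).$$
The choice $\eta(s):=\alpha\,\omega(s/c)^2/(2M)$ proves (a), together with the last assertion of the theorem. □

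**Proof of (a) ⇒ (b).** Assume that $x_0=0$, and put $N:=\mathrm N_C(0)$.

*Step 1: reduction to projections.* For $\|h\|\le1$, put
$$x:=\mathrm{proj}_C(u_0+h),\qquad u:=u_0+h-x,\qquad f:=A(u)+x.$$
Then $u=S_C(f)$ and $\|f-f_0\|\le(1+\beta)\|h\|$. With $\tilde u$ and $\tilde x$ as in (3), we have $\mathrm{proj}_{\tilde C}(\tilde u+\tilde x)=\tilde x$ and $\|\tilde x-x\|\le\beta\|\tilde u-u\|$. Hence
$$\|\mathrm{proj}_{\tilde C}(u_0+h)-x\|\le(1+2\beta)\|\tilde u-u\|.$$
So (a) provides, for every gauge $\omega$, a globally polyhedric set $C^\omega$ such that

$$\|\mathrm{proj}_{C^\omega}(u_0+h)-\mathrm{proj}_C(u_0+h)\|\le\omega(\|h\|),\qquad\|h\|\le1. \tag{7}$$

In particular $\mathrm{proj}_{C^\omega}(u_0)=0$.

From now on we use only gauges with $\omega(s)\le s^2$. By (7) and the Haraux–Mignot theorem, the directional derivative of $\mathrm{proj}_C$ at $u_0$ is the projection onto $K':=\mathrm T_{C^\omega}(0)\cap u_0^\perp$. Thus $K'$ does not depend on $\omega$.

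*Step 2: transfer of density.* Let $Q$ be one of the four cones $K'$, $K'\cap(-K')$, $K'^\circ$, $K'^\perp$. Fix $h\in Q$ and $\delta>0$. Put $W:=Q\cap(h+\delta\mathrm B)$, which is weakly compact, and $c:=\|h\|+\delta$. For $t>0$, define
$$\varphi(t):=\inf_{w\in W}\operatorname{dist}(tw,C)\quad\text{for the first two cones,}$$
$$\varphi(t):=\inf_{w\in W}\|\mathrm{proj}_C(u_0+tw)\|\quad\text{for the last two.}$$

Fix $\omega$ and apply Lemma 2.4 to $C^\omega$.

- For the first two cones, some $w\in W$ belongs to $\mathrm R_{C^\omega}(0)\cap u_0^\perp$. Then $\mathrm{proj}_{C^\omega}(u_0+tw)=tw$ for small $t>0$.
- For the last two, some $w\in W$ belongs to $\mathrm N_{C^\omega}(0)+\mathbb Ru_0$. Then $\mathrm{proj}_{C^\omega}(u_0+tw)=0$ for small $t>0$.

In both cases, (7) gives $\varphi(t)\le\omega(ct)$ for all small $t$. If $\varphi$ never vanished, we could choose $\omega$ with $\omega(c/n)<\varphi(1/n)$ for all $n$, a contradiction. Hence $\varphi(t)=0$ for some $t>0$.

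Take a minimizing sequence $w_n\rightharpoonup w\in W$. For the first two cones, $tw\in C$ because $C$ is weakly closed. For the last two, $x_n:=\mathrm{proj}_C(u_0+tw_n)$ tends strongly to $0$. Passing to the limit in
$$\langle u_0+tw_n-x_n,\,y-x_n\rangle\le0,\qquad y\in C,$$
gives $u_0+tw\in N$.

We have shown that $\mathrm R_C(0)\cap Q$ is dense in $Q$ for the first two cones, and that $(N+\mathbb Ru_0)\cap Q$ is dense in $Q$ for the last two. In particular $K'\subset K$ and $K'^\circ\subset K^\circ$, so $K'=K$. Conditions (P1)–(P3) follow. □

**Proof of Corollary 1.2.** Assume that $x_0=0$ and that $C$ is bounded. Put $e:=u_0/\|u_0\|$ and $K_1:=\mathcal K^\circ\subset e^\perp$. For $\delta>0$, let
$$C':=\overline{\operatorname{conv}}\big((C-\delta e)\cup(K_1\cap\delta\mathrm B)\big).$$
The continuous function $\sigma_{C-\delta e}$ is negative at $u_0$. So $\sigma_{C'}=\sigma_{K_1\cap\delta\mathrm B}$ near $u_0$, and $\mathrm N_{C'}(0)=\{\sigma_{C'}=0\}$ coincides with $\mathcal K$ near $u_0$. It follows that $\mathrm N_{C'}(0)+\mathbb Ru_0=\mathcal K$. The critical cone of $C'$ at $(0,u_0)$ is thus $K_1$, which lies in $\mathrm R_{C'}(0)$. Hence $C'$ satisfies (P1)–(P3).

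The Hausdorff distance between $C$ and $C'$ is at most $\delta$. By (2) and (3), we get $\|S_{C'}-S_C\|\le\varepsilon/2$ on $f_0+R\mathrm B$ for small $\delta$. It remains to apply Theorem 1.1 to $C'$, with a gauge bounded by $\varepsilon/2$. □

### 2.3. Examples and counterexamples

**Example 2.5.** Let $K_1$ be a closed convex cone in a separable Hilbert space $\mathcal H_1$. Let $A_1$ be Lipschitz continuous and strongly monotone, with $A_1(0)=0$, and let $v(g)$ be the solution to
$$K_1\ni v\perp A_1(v)-g\in-K_1^\circ .$$
Take $\mathcal H:=\mathcal H_1\times\mathbb R$, $A(v,s):=(A_1(v),s)$, $C:=K_1^\circ\times\{0\}$ and $f_0:=(0,1)$. Then $S_C(g,s)=(v(g),s)$, $u_0=(0,1)$ and $x_0=0$. Moreover $K=C$ and $\mathrm N_C(0)=K^\circ$, so (P1)–(P3) hold.

For any gauge $\omega$, Theorem 1.1 gives a bounded globally polyhedric set $\tilde C$ with
$$\|S_{\tilde C}(g,1)-(v(g),1)\|\le\omega(\|g\|),\qquad\|g\|\le1.$$
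If $A_1$ is positively homogeneous, the derivative of $t\mapsto S_{\tilde C}(tg,1)$ at $t=0$ is therefore $(v(g),0)$. For instance, every second-order cone or semidefinite complementarity problem with a coercive linear operator is such a derivative, after one free variable is added. □

**Counterexample 2.6.** In Example 2.5, take $A_1=\mathrm{Id}$ and $\omega(s)=s^3$. Let $K_1\subset\mathbb R^3$ be the cone of [1, Counterexample 2.9], which is built on Shapiro's set [12]. It is shown in [1] that $\mathrm{proj}_{K_1}(2,0,0)=(1,0,1)$, and that the second component of
$$q(t):=\frac{\mathrm{proj}_{K_1}(2,t,0)-(1,0,1)}{t}$$
has both $2/5$ and $4/7$ as cluster values as $t\to0^+$.

For the polynomial path $f_t:=(2t,t^2,0,1)$, the homogeneity of $\mathrm{proj}_{K_1}$ gives
$$S_{\tilde C}(f_t)=(0,0,0,1)+t\,(1,0,1,0)+t^2\,(q(t),0)+O(t^3).$$
Here $\tilde C\subset\mathbb R^4$ is a globally polyhedric convex body, so $S_{\tilde C}$ is directionally differentiable everywhere. Nevertheless $t\mapsto S_{\tilde C}(f_t)$ has no second-order expansion at $t=0$. □

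**Counterexample 2.7.** Neither (P2) nor (P3) can be dropped from Theorem 1.1.

Let $C\subset\mathbb R^3$ be a flat disc, let $x_0$ lie on its rim, and let $u_0\ne0$ be orthogonal to its plane. Then $K$ is a halfplane, and (P1) and (P3) hold. Condition (P2) fails, since the tangent line $L$ contains no nonzero radial vector.

Now let $C\subset\mathbb R^3$ be the second-order cone, let $x_0=0$, and let $u_0\ne0$ lie on the boundary of $C^\circ$. Then $K$ is a ray, and (P1) and (P2) hold. Condition (P3) fails, since $K^\perp$ is a plane that meets $C^\circ+\mathbb Ru_0$ only along $\mathbb Ru_0$. □

When $u_0=0$, the critical cone is the whole tangent cone. Part (i) of the next result shows that the assumption $u_0\neq0$ cannot be removed from Corollary 1.2. Part (ii) shows that, in finite dimension, non-polyhedric critical cones occur for every globally polyhedric set that is not boundedly polyhedral, including Wachsmuth's example.

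**Proposition 2.8.** *Let $C\subset\mathbb R^n$ be globally polyhedric.*

*(i) If $n\ge3$, no tangent cone to $C$ is the second-order cone of $\mathbb R^n$.*

*(ii) If all tangent cones to $C$ are globally polyhedric, then $C$ is boundedly polyhedral, that is, its intersection with every polytope is a polytope.*

*Proof.* Let $x\in C$, $T:=\mathrm T_C(x)$ and $z\in T^\circ$. The convex set $\mathrm R_C(x)\cap z^\perp$ is dense in $T\cap z^\perp$. Therefore

$$\operatorname{ri}(T\cap z^\perp)\subset\mathrm R_C(x). \tag{8}$$

(i) Suppose that $T$ is the second-order cone, and let $z\neq0$ expose a boundary ray $\mathbb R_+h$. By (8), $x+2th\in C$ for some $t>0$. At $y:=x+th$ we have $\mathrm N_C(y)=T^\circ\cap h^\perp=\mathbb R_+z$. So $\mathrm T_C(y)\cap z^\perp=z^\perp$, whereas $\mathrm R_C(y)\cap z^\perp\subset\mathbb Rh$. This contradicts polyhedricity at $y$.

(ii) Let $h\in T$ and $z\in\operatorname{ri}\mathrm N_T(h)$. Then $\mathrm T_T(h)\cap z^\perp$ is a subspace. By polyhedricity of $T$, it is the tangent cone to $T\cap z^\perp$ at $h$. Hence $h\in\operatorname{ri}(T\cap z^\perp)$, and $h\in\mathrm R_C(x)$ by (8). All radial cones to $C$ are thus closed. By a theorem of Klee [9], a closed convex subset of $\mathbb R^n$ with this property is boundedly polyhedral. □

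## 3. Conclusion

In a separable Hilbert space and at a nonzero solution, the conditions (P1)–(P3) capture everything that global polyhedricity imposes on the solution map to all orders. In particular, the cone in $(\mathrm{CP}_0')$ may be any closed convex cone containing $\mathbb Ru_0$. An analysis of that problem which uses the structure of its cone therefore needs hypotheses beyond global polyhedricity.

Two cases are not settled here. At $u_0=0$, Proposition 2.8 gives obstructions, but we have not characterized the cones that occur. In nonseparable spaces both of our constructions break down, and we do not know whether Lemma 2.2(ii) and Corollary 1.2 remain true.

## A. Proof of Lemma 2.2

**Elementary sets.** By the Gram–Schmidt process, choose an orthonormal basis $(\xi_n)_{n\ge1}$ whose linear span $\mathcal H_\infty$ contains every $p_k$. In finite dimension, complete it with zeros. Let $\Pi_n$ be the orthogonal projection onto $\mathcal H_n:=\operatorname{span}\{\xi_1,\dots,\xi_n\}$, and put $Q_n:=\mathrm{Id}-\Pi_n$.

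For $n\ge1$, choose a polygonal norm $\nu_n$ on $\mathbb R^2$ that is invariant under sign changes of the coordinates and satisfies $|\cdot|\le\nu_n\le2^{2^{-n}}|\cdot|$, where $|\cdot|$ is the Euclidean norm. Such a norm is nondecreasing in the modulus of each coordinate. For each $m$, define seminorms by backward induction:
$$\theta_m^m(x):=\|Q_mx\|,\qquad\theta^m_{n-1}(x):=\nu_n\big(\langle x,\xi_n\rangle,\theta_n^m(x)\big),\quad1\le n\le m.$$
They are nondecreasing in $m$, and $\|Q_nx\|\le\theta_n^m(x)\le2\|Q_nx\|$. Their limits $\theta_n$ as $m\to\infty$ are seminorms that depend only on $Q_nx$ and satisfy

$$\|Q_nx\|\le\theta_n(x)\le2\|Q_nx\|,\qquad\theta_{n-1}(x)=\nu_n\big(\langle x,\xi_n\rangle,\theta_n(x)\big). \tag{9}$$

A *function of level $n$* is a function $\langle a,\cdot\rangle+\lambda\theta_n+c$ with $a\in\mathcal H_n$, $\lambda\ge0$ and $c\in\mathbb R$. On $\mathbb R\times\mathbb R_+$, each $\nu_n$ is a finite maximum of linear forms with nonnegative second coefficient. By (9), for $a\in\mathcal H_\infty$ and $\lambda\ge 0$, the function $\langle a,\cdot\rangle+\lambda\theta_n+c$ is thus a finite maximum of functions of level $m$, for every large $m$.

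We call a set *elementary* if it is defined by finitely many inequalities $\langle a,\cdot\rangle+\lambda\theta_n+c\le0$ of this kind. This class contains the required halfspaces and is stable under finite intersections.

**Proof of (i).** Let $D$ be elementary, and let $x\in D$, $z\in\mathrm N_D(x)$ and $h\in\mathrm T_D(x)\cap z^\perp$. For large $m$, write $D=\{\psi_i\le0,\ \forall i\}$ with finitely many functions $\psi_i$ of level $m$. If $\psi_i(x)=0$, the directional derivative $\psi_i'(x;h)$ is nonpositive.

Put $h_m:=h$ if $Q_mx=0$. Otherwise put
$$h_m:=\Pi_mh+\tau Q_mx,\qquad\tau:=\theta_m'(x;h)/\theta_m(x).$$
In both cases $\Pi_mh_m=\Pi_mh$, and $\theta_m(x+th_m)=\theta_m(x)+t\theta_m'(x;h)$ for small $t\ge0$. Hence $\psi_i(x+th_m)=\psi_i(x)+t\psi_i'(x;h)$ for small $t\ge0$, so $h_m\in\mathrm R_D(x)$. Since $|\theta_m'(x;h)|\le\theta_m(h)$, (9) gives $\|h-h_m\|\le3\|Q_mh\|\to0$.

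It remains to check that $h_m\in z^\perp$ when $Q_mx\ne0$. For small $t\ge0$, consider
$$y_t:=\Pi_mx+\frac{\theta_m(x)}{\theta_m(x+th)}\,Q_m(x+th).$$
We have $\Pi_my_t=\Pi_mx$ and $\theta_m(y_t)=\theta_m(x)$, so $y_t\in D$. This curve starts at $x$ with right derivative $Q_mh-\tau Q_mx=h-h_m$. Thus $\langle z,h-h_m\rangle$ and $\langle z,h_m\rangle$ are both nonpositive. Their sum is zero, so both vanish.

**Proof of (ii).** The function $\Psi:=\frac12\operatorname{dist}(\cdot,C)^2$ is convex, with a $1$-Lipschitz gradient. Let $\Omega$ be an open ball centred at $0$, of radius $r$, that contains $C+3\varepsilon\mathrm B$. Put $\kappa:=\varepsilon^2/(4r)$ and $\gamma_n:=2^{-n}\varepsilon^2/8$ for $n\ge1$.

Let $Y_n\subset\mathcal H_n$ be a finite $\sqrt{\gamma_n}$-net of $\mathcal H_n\cap\Omega$. For $y\in Y_n$, choose an affine function $\ell_{n,y}$, with gradient in $\mathcal H_\infty$, that is within $\gamma_n$ of $\Psi(y)+\langle\nabla\Psi(y),\cdot-y\rangle$ on $\Omega$. Define
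$$\psi_{n,y}:=\ell_{n,y}+\kappa\theta_n+3\gamma_n,\qquad\psi:=\sup_{n\ge1,\ y\in Y_n}\psi_{n,y}.$$
By convexity of $\Psi$ and (9),

$$\psi_{n,y}(x)\le\Psi(x)+4\gamma_n+2\kappa\|Q_nx\|\le\Psi(x)+\varepsilon^2,\qquad x\in\Omega. \tag{10}$$

Fix $x\in\Omega$. Choose $n$ with $\|Q_nx\|\le2\kappa$, and then $y\in Y_n$ with $\|\Pi_nx-y\|^2\le\gamma_n$. We obtain
$$\Psi(x)\le\ell_{n,y}(x)+\gamma_n+\tfrac12\|x-y\|^2\le\ell_{n,y}(x)+\tfrac32\gamma_n+\kappa\|Q_nx\|\le\psi_{n,y}(x)-\tfrac32\gamma_n .$$
So $\psi_{n,y}>\Psi+\gamma_n$ on some ball $U\subset\Omega$ centred at $x$, of radius at most $\gamma_n/(4\kappa)$. On $U$, the first inequality in (10) gives, for all large $m$ and all $y'\in Y_m$,
$$\psi_{m,y'}\le\Psi+4\gamma_m+2\kappa\|Q_mx\|+\gamma_n/2\le\Psi+\gamma_n.$$
Hence $\psi$ is a finite maximum of the functions $\psi_{m,y'}$ on $U$. We have also shown that $\Psi\le\psi\le\Psi+\varepsilon^2$ on $\Omega$.

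The convex set $D:=\{x\in\Omega\mid\psi(x)\le3\varepsilon^2/2\}$ therefore lies between $C+\varepsilon\mathrm B$ and $C+2\varepsilon\mathrm B$. It is closed, since the latter set is a closed subset of $\Omega$, and it is elementary near each of its points. □

## B. Proof of Lemma 2.3

Put $F:=C\cap e^\perp$ and $N:=\mathrm N_C(0)$. Then $N^\perp=L$ and $K^\circ=\overline{N+\mathbb Re}$, and (P1) reads $K=\overline{\mathbb R_+F}$. Let $a$ and $b$ be quasi-interior points of $F$ and $N\cap\mathrm B$. They satisfy
$$K^\circ\cap a^\perp=K^\perp,\qquad K\cap b^\perp=L .$$
Below, a family *generates* a cone if that cone is the smallest closed convex cone containing the family.

**The set $G$.** Take the vectors $a_i+a/n$, where $(a_i)$ is dense in $F$ and $n\ge1$, together with a countable dense subset of $C\cap L$. Multiplying them by small positive numbers, we obtain a sequence $(v_j)_{j\ge1}$ in $F$ that tends to $0$. Put $v_0:=0$. By (P1), (P2) and the choice of $a$:

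- **(V1)** the $v_j$ generate $K$, and those lying in $L$ generate $L$;
- **(V2)** for each $j$, either $v_j\in L$ or $K^\circ\cap v_j^\perp=K^\perp$.

The set
$$G:=\overline{\operatorname{conv}}\{v_j\mid j\ge0\}=\Big\{\sum\mu_jv_j\ \Big|\ \mu_j\ge0,\ \sum\mu_j=1\Big\}$$
is compact and contained in $F$, and $\mathrm T_G(0)=K$. We have $\sigma_G\ge0$, with equality exactly on $K^\circ$.

Let $x=\sum\mu_jv_j\in G$ and $J:=\{j\mid\mu_j>0\}$. Then
$$\mathrm N_G(x)=\{z\mid\langle z,v_j\rangle=\sigma_G(z),\ \forall j\in J\}.$$
Two cases arise.

- Suppose that some $z\in\mathrm N_G(x)$ has $\sigma_G(z)>0$. Then $J$ is finite, since $v_j\to0$. Only countably many cones $\mathrm N_G(x)$ are of this type. In each of them the vectors with $\sigma_G>0$ are dense, because $\sigma_G=\langle\cdot,x\rangle$ there.
- Otherwise $\mathrm N_G(x)=K^\circ\cap\bigcap_{j\in J}v_j^\perp$, which equals $K^\circ$ or $K^\perp$ by (V2).

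**The vectors $p_k$.** Let $(g_k)_{k\ge1}$ list the following vectors, with repetitions allowed:

1. a countable dense subset of $\mathrm N_G(x)\cap\{\sigma_G>0\}$, for each cone of the first type;
2. the vectors $b_i+b/n$, where $(b_i)$ is dense in $N$ and $n\ge1$;
3. a countable dense subset of $N\cap K^\perp$.

Together with $\pm e$, the second family generates $K^\circ$. By (P3), the third family and $\pm e$ generate $K^\perp$. Therefore:

- **(W1)** for each $x\in G$, the cone $\mathrm N_G(x)$ is generated by $\pm e$ and the $g_k$ that it contains;
- **(W2)** for each $k$, either $\sigma_G(g_k)>0$, or $g_k\in N$ and $K\cap g_k^\perp\in\{K,L\}$.

Put $p_0:=e$ and $p_k:=e+\delta_kg_k$, where $\delta_k>0$ and $\delta_k\|g_k\|\le2^{-k}$. When $\sigma_G(g_k)>0$, we also require

$$2\delta_k\|g_k\|\sup_{x\in C}\|x\|\le\eta(s_k),\qquad s_k:=\sigma_G(g_k)/\|g_k\|. \tag{11}$$

Note that $\langle p_k,e\rangle\ge1/2$ and $\sigma_G(p_k)=\delta_k\sigma_G(g_k)$.

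**Proof of (i).** Clearly $G\subset P\cap e^\perp$. Let $y\in e^\perp\setminus G$ and $x:=\mathrm{proj}_G(y)$. The nonzero vector $y-x$ belongs to $\mathrm N_G(x)\cap e^\perp$. By (W1), some $g_k\in\mathrm N_G(x)$ satisfies $\langle g_k,y-x\rangle>0$. Then $\langle p_k,y\rangle>\sigma_G(p_k)$, so $y\notin P$.

**Proof of (ii).** The set $I$ of constraints active at $x\in G$ consists of $0$ and of the indices $k\ge1$ with $g_k\in\mathrm N_G(x)$. Let $h$ satisfy $\langle p_k,h\rangle\le0$ for all $k\in I$, and $\langle e,h\rangle<0$. Since $p_k\to e$, only finitely many $k$ have $\langle p_k,h\rangle>0$, and these constraints are inactive at $x$. Hence $h\in\mathrm R_P(x)$.

Applying this to $h-se$ and letting $s\to0^+$, we find
$$\mathrm T_P(x)=\{h\mid\langle p_k,h\rangle\le0,\ \forall k\in I\}.$$
Intersecting with $e^\perp$ and using (W1) gives $\mathrm T_P(x)\cap e^\perp=\mathrm T_G(x)$.

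**Proof of (iii).** The family $(p_k)_{k\in I}$ is finite or converges to its member $p_0$. Its countable convex combinations thus form a compact convex set, contained in $\{\langle e,\cdot\rangle\ge1/2\}$. The cone over this set is closed, so it equals $\mathrm N_P(x)$. Every $z\in\mathrm N_P(x)$ can therefore be written as
$$z=\sum_{k\in I}\lambda_kp_k,\qquad\lambda_k\ge0,\quad\sum\lambda_k<\infty,$$
and then $\sigma_G(z)=\langle z,x\rangle=\sum\lambda_k\sigma_G(p_k)$. By (W2), either $\sigma_G(z)>0$, or $z\in K^\circ$ and $K\cap z^\perp\in\{K,L\}$.

If $K\subset z^\perp$, then $G\subset z^\perp$ and polyhedricity is immediate. In the other two cases we verify (1). Let $g\in\mathrm N_{G_z}(x)$.

*Case $\sigma_G(z)>0$.* Since $v_j\to0$, the supremum of $\langle z,v_j-x\rangle$ over the $v_j\notin G_z$ is negative. For $v_j\in G_z$, we have $\langle z,v_j-x\rangle=0$ and $\langle g,v_j-x\rangle\le0$. So $z+tg\in\mathrm N_G(x)$ for small $t>0$, and $g\in\mathrm N_G(x)+\mathbb Rz$.

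*Case $z\in K^\circ$ and $K\cap z^\perp=L$.* Here $G_z=G\cap L$ contains $0$, so $\langle g,x\rangle\ge0$.

If $\langle g,x\rangle>0$, only finitely many $j$ have $\langle g,v_j-x\rangle>0$. These $v_j$ lie outside $G_z$, so they satisfy $\langle z,v_j-x\rangle<0$. Again $z+tg\in\mathrm N_G(x)$ for small $t>0$.

If $\langle g,x\rangle=0$, then $\langle g,v_j\rangle\le0$ for all $v_j\in L$. By (V1),
$$g\in L^\perp=(K\cap z^\perp)^\circ=\overline{K^\circ+\mathbb Rz}.$$
Since $x\in L$, we have $K^\circ\subset\mathrm N_G(x)$, and (1) follows.

**Proof of (iv).** Let $x\in C$. If $p_k\in N$, then $\langle p_k,x\rangle\le0\le\sigma_G(p_k)$. Otherwise $\sigma_G(g_k)>0$ by (W2), and $\langle e,x\rangle\le0$ gives
$$\langle p_k,x\rangle-\sigma_G(p_k)\le\delta_k\|g_k\|\,(\|x\|-s_k).$$
The right-hand side is nonpositive if $\|x\|\le s_k$. If $\|x\|>s_k$, it is at most $\eta(s_k)/2\le\eta(\|x\|)/2$, by (11). Since $\langle p_k,e\rangle\ge1/2$, the point $x-\eta(\|x\|)e$ satisfies every inequality defining $P$. □

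## C. Proof of Lemma 2.4

Let $C$ be globally polyhedric, and assume that $x_0=0$. Put $N:=\mathrm N_C(0)$ and $F:=C\cap u_0^\perp$. Condition (P1) holds by definition.

Let $b$ be a quasi-interior point of $N\cap\mathrm B$. Then $\mathrm T_C(0)\cap b^\perp=N^\perp=L$. Polyhedricity at $0$ for $b$ is thus exactly (P2).

Let $a$ be a quasi-interior point of $F\cap\mathrm B$. By (P1), $\mathrm N_F(a)=F^\perp=K^\perp$, and therefore $\mathrm N_C(a)=N\cap K^\perp$. By (1), polyhedricity at $a$ for $u_0$ gives
$$K^\perp\subset\overline{(N\cap K^\perp)+\mathbb Ru_0},$$
which is (P3). □
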